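# THE RIGHT ANGLE AS A THRESHOLD IN THE FINITE ELEMENT APPROXIMATION OF DIRICHLET CONTROL PROBLEMS ON ANISOTROPIC MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear finite elements for $L^2$ Dirichlet control of semilinear elliptic equations in a convex polygon, with bounds on the control, on meshes that need not be shape regular. Let a local solution satisfy the second order sufficient condition and have its adjoint state in $W^{2,p}(\Omega)$, $2\le p<\infty$. We prove that the estimate $O(h^{1-1/p})$ of Casas and Raymond holds on every nonobtuse triangulation, and that the bound $\pi/2$ on the angles cannot be relaxed. Under a maximum angle condition, with nonpositive off-diagonal stiffness entries, the optimal exponent is $(1-1/p)/2$. This loss already occurs when the angles exceed $\pi/2$ by arbitrarily little. Without the sign condition convergence can fail. For a linear-quadratic problem on the square, observed on a subdomain, we construct meshes with angles bounded away from $\pi$ on which the discrete optimal controls converge to a wrong limit.

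**Key words.** Dirichlet control, anisotropic meshes, nonobtuse triangulations, maximum angle condition, discrete maximum principle, lower bounds

**AMS subject classifications.** 65N30, 65N15, 65N50, 49M25

## 1. Introduction

This paper concerns the meshes on which a Dirichlet control problem can be approximated by continuous piecewise linear states and controls. Our aim is to determine how far the mesh hypotheses of Casas and Raymond [3] can be weakened.

Those authors proved $\|\bar u-\bar u_h\|_{L^2(\Gamma)}=O(h^{1-1/p})$ for semilinear equations in convex polygons. They list two mesh hypotheses: the triangles have comparable diameters, and no angle exceeds $\pi/2$. The second is introduced to obtain the discrete maximum principle. Neither excludes thin triangles, but the proofs use inverse inequalities and other tools for shape regular, quasi-uniform meshes.

Later work kept shape regularity and dispensed with the right angle. May, Rannacher, and Vexler [11] improved the estimate for the state in the unconstrained case, and Deckelnick, Günther, and Hinze [6] treated smooth domains. For linear-quadratic problems with regular data on quasi-uniform meshes, Apel, Mateos, Pfefferer, and Rösch [1] obtained every order below $\min\{1,\pi/\omega-1/2\}$, where $\omega$ is the largest angle of the domain. They reach order one, up to a logarithm, if $\omega<2\pi/3$. Pfefferer and Vexler [14] extended this to convex polyhedra, and Pfefferer and Winkler [15] studied isotropic refinement toward the boundary.

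For the Poisson equation, thin triangles are harmless in the energy norm if their angles stay away from $\pi$; see Babuška and Aziz [2]. Other norms are more delicate, as the examples of Kopteva [10] for singularly perturbed problems and of Oswald [12] for the $L^2$-projection show. Discrete harmonic functions on orthodiagonal maps converge without regularity assumptions [9], [13]. Those results concern a fixed continuous boundary datum, whereas an optimal control can exploit the smallest scales of the mesh. We know of no error analysis for $L^2$ Dirichlet control on general anisotropic meshes.

We measure the regularity of the adjoint state by an exponent $\kappa\in[1/2,1)$, defined in (2.4); the setting of [3] gives $\kappa=1-1/p$. Under the second order sufficient condition we find three regimes.

| Triangulations | Control error in $L^2(\Gamma)$ |
|---|---|
| All angles $\le\pi/2$ | $O(h^\kappa)$, attained for each $\kappa>1/2$ |
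| All angles $\le\theta$, where $\pi/2<\theta<\pi$, and nonpositive off-diagonal stiffness entries | $O(h^{\kappa/2})$, attained for each $\kappa>1/2$ and each $\theta$ |
| All angles $\le\theta$, for a certain $\theta<\pi$ | Need not tend to zero (example with observation on a subdomain) |

Thus the main theorem of [3] is true without shape regularity and without comparable diameters. The right angle, however, does more than ensure the maximum principle. Our examples for the second line satisfy that principle, have comparable diameters, and have largest angles tending to $\pi/2$ as fast as we please. The example for the third line also shows that the weak discrete maximum principle, proved by Schatz [16] for quasi-uniform meshes, fails under the maximum angle condition alone.

Sections 2 and 3 describe the continuous and discrete problems. Section 4 proves a boundary layer estimate for discrete harmonic functions on arbitrary nonobtuse meshes, which replaces the inverse inequalities. Section 5 applies it to the state and adjoint equations. The main results are the upper bounds of Theorem 6.1, the lower bounds of Theorem 7.1, and the counterexample of Theorem 8.1.

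## 2. The control problem

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for the norms of $L^2(\Omega)$ and $L^2(\Gamma)$. Given $N>0$ and real numbers $\alpha<\beta$, the problem is

$$\text{(P)}\qquad \min_{u\in U^{ad}}J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\|u\|_\Gamma^2,\qquad U^{ad}=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\},$$

where $-\Delta y_u=f(x,y_u)$ in $\Omega$ and $y_u=u$ on $\Gamma$, in the sense of transposition. We keep the assumptions of [3].

(A) The functions $L$ and $f$ are measurable in $x$ and $C^2$ in $y$, with $f_y\le0$, $L(\cdot,0)\in L^1(\Omega)$, and $L_y(\cdot,0),f(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p>2$. On each set $\Omega\times[-M,M]$, the functions $f_y,f_{yy},L_{yy}$ are bounded and uniformly Lipschitz in $y$.

We use the following facts from [3, sections 2 and 3]. The states $y_u$, $u\in U^{ad}$, are uniformly bounded, and $\|y_u-y_{u'}\|\le C\|u-u'\|_\Gamma$. The adjoint state $\phi_u\in H^2(\Omega)\cap H_0^1(\Omega)$ solves

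$$-\Delta\phi_u=g_u:=L_y(x,y_u)+f_y(x,y_u)\phi_u .$$

Let $S:L^2(\Gamma)\to L^2(\Omega)$ be the harmonic extension. Then

$$J'(u)v=\int_\Gamma(Nu-\partial_\nu\phi_u)v=N\int_\Gamma uv+\int_\Omega g_u\,Sv,\tag{2.1}$$

$$J''(u)v^2=N\|v\|_\Gamma^2+\int_\Omega\big(L_{yy}(x,y_u)+\phi_uf_{yy}(x,y_u)\big)z_{u,v}^2 ,$$

where the linearized state satisfies $\|z_{u,v}\|_{H^{1/2}(\Omega)}\le C\|v\|_\Gamma$. By $H^2$-regularity, the $\phi_u$ are bounded in $H^2(\Omega)$, and

$$\|g_u-g_{u'}\|\le C\|u-u'\|_\Gamma\qquad\forall u,u'\in U^{ad}.\tag{2.2}$$

Let $\bar u$ be a local solution, and put $\bar\phi=\phi_{\bar u}$ and $\bar g=g_{\bar u}$. Then $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\partial_\nu\bar\phi/N)$. The critical cone $C_{\bar u}$ consists of the $v\in L^2(\Gamma)$ with $J'(\bar u)v=0$, $v\ge0$ where $\bar u=\alpha$, and $v\le0$ where $\bar u=\beta$. The second order sufficient condition is

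$$J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}.\tag{2.3}$$

The next lemma is a standard consequence; compare [3, Lemma 7.2].

**Lemma 2.1.** *Under (2.3) there are $\delta_0,\varepsilon_0>0$ such that every $u\in U^{ad}$ with $\|u-\bar u\|_\Gamma\le\varepsilon_0$ satisfies*

$$J'(u)(u-\bar u)\ge\delta_0\|u-\bar u\|_\Gamma^2,\qquad J(u)\ge J(\bar u)+\tfrac12\delta_0\|u-\bar u\|_\Gamma^2 .$$

*Proof.* The second inequality follows from the first by integration along a segment. If the first fails, there are admissible $u_n=\bar u+\rho_nv_n$ with $\rho_n\downarrow0$, $\|v_n\|_\Gamma=1$, $v_n\rightharpoonup v$, and

$$\rho_n^{-1}J'(\bar u)v_n+J''(\hat u_n)v_n^2<1/n$$

for some $\hat u_n$ between $\bar u$ and $u_n$. The first term is nonnegative and the second is bounded, so $v\in C_{\bar u}$. By compactness, $z_{\hat u_n,v_n}\to z_{\bar u,v}$ in $L^2(\Omega)$. The second term therefore tends to $J''(\bar u)v^2+N(1-\|v\|_\Gamma^2)>0$, a contradiction. ∎

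Put $\Omega_r=\{x\in\bar\Omega:\operatorname{dist}(x,\Gamma)\le r\}$. For $1/2\le\kappa<1$, our regularity condition on a function $\phi$ is

$$\|D^2\phi\|_{L^2(\Omega_r)}\le Kr^{\kappa-1/2}\qquad\forall r>0.\tag{2.4}$$

*Remark 2.2.* If $\bar\phi\in W^{2,p}(\Omega)$, then (2.4) holds with $\kappa=1-1/p$ by Hölder's inequality. This is always so for some $p>2$ [3, Theorem 3.4]. If $L_y(\cdot,0)$ is bounded, then $\bar\phi$ is, for arbitrarily large $q$, the sum of a $W^{2,q}$ function and corner terms [8, Chapter 4]. The latter have second derivatives $O(\varrho^{\pi/\omega-2})$ at distance $\varrho$ from the corner. Integration over $\Omega_r$ then gives (2.4) for every $\kappa<1$ with $\kappa\le\pi/\omega-1/2$.

## 3. Triangulations and the discrete problem

Let $\mathcal T_h$ be a conforming triangulation of $\bar\Omega$ whose largest diameter is $h$. Let $Y_h$ be the space of continuous piecewise linear functions, $Y_{h0}=Y_h\cap H^1_0(\Omega)$, $U_h=Y_h|_\Gamma$, and $U_h^{ad}=U_h\cap U^{ad}$. We denote the nodes by $x_j$, the nodal basis by $e_j$, and nodal interpolation by $I_h$, and we write $w_j=w(x_j)$. For boundary nodes put $m_i=\int_\Gamma e_i$, so that $\sum m_iv_i^2\le3\|v\|_\Gamma^2$ on $U_h$.

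Let $a(z,w)=\int_\Omega\nabla z\cdot\nabla w$, and let $S_h:U_h\to Y_h$ be the discrete harmonic extension. For $u\in U_h$, the state $y_h(u)\in Y_h$ has trace $u$ and satisfies $a(y_h(u),w)=\int_\Omega f(x,y_h(u))w$ for all $w\in Y_{h0}$. The discrete problem of [3] is

$$(\mathrm P_h)\qquad\min_{u\in U_h^{ad}}J_h(u)=\int_\Omega L(x,y_h(u))\,dx+\frac N2\|u\|_\Gamma^2 .$$

Define $\phi_h(u)\in Y_{h0}$ by $a(\phi_h(u),w)=\int_\Omega g_h(u)w$ for all $w\in Y_{h0}$, where $g_h(u)=L_y(x,y_h(u))+f_y(x,y_h(u))\phi_h(u)$. The identities [3, (4.4), (4.6)] hold on any mesh and give

$$J_h'(u)v=N\int_\Gamma uv+\int_\Omega g_h(u)\,S_hv .\tag{3.1}$$

For an edge $E=[x_j,x_k]$ of a triangle $T$, let $c_E^T$ be half the cotangent of the opposite angle. Put

$$c_E=c_{jk}=\sum_{T\supset E}c_E^T=-a(e_j,e_k),\qquad \delta_Ew=|w_j-w_k|,\qquad\{w\}_E=w_j+w_k .$$

We use the classical formulas (see [7])

$$\int_T|\nabla I_hw|^2=\sum_{E\subset T}c_E^T(\delta_Ew)^2,\qquad (Aw)_j:=a(I_hw,e_j)=\sum_kc_{jk}(w_j-w_k),\tag{3.2}$$

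where $k$ runs over the neighbors of $j$. If $l$ is affine, then $(Al)_j=\int_\Gamma\partial_\nu l\,e_j$, which vanishes at interior nodes.

For $\pi/2\le\theta<\pi$ we consider two hypotheses.

$(\mathrm M_\theta)$ No angle of $\mathcal T_h$ exceeds $\theta$.

$(\mathrm D_\theta)$ Hypothesis $(\mathrm M_\theta)$ holds, and $c_E\ge0$ for every edge.

For an interior edge, $c_E\ge0$ is the Delaunay condition. Under $(\mathrm D_\theta)$ the operator $S_h$ obeys the maximum principle. A *nonobtuse* mesh is one satisfying $(\mathrm M_{\pi/2})$; it has $c_E^T\ge0$ and hence satisfies $(\mathrm D_{\pi/2})$.

Until the end of section 6 we assume $(\mathrm D_\theta)$ and take $h$ small. Constants and smallness thresholds depend on the mesh only through $\theta$.

Difference quotients along the two edges at the largest angle of $T$ show, under $(\mathrm M_\theta)$ alone, that

$$|\nabla I_hw|\le C\operatorname{Lip}(w|_T)\quad\text{on }T.\tag{3.3}$$

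Put $\mu_j=\sum_kc_{jk}|x_k-x_j|^2$. For every disc $B$ of radius $h$,

$$\sum_{x_j\in B}\mu_j\le Ch^2 .\tag{3.4}$$

To see this, apply (3.2) and (3.3) to two uniformly Lipschitz functions that equal the centered coordinates on $2B$ and vanish outside $3B$. On a nonobtuse mesh, (3.2) applied to affine functions gives $c_E^T|E|^2\le|T|$ and $\sum_{E\subset T}c_E^T|E|^2=2|T|$. In that case, therefore,

$$|\operatorname{supp}e_j|\le\mu_j\le2|\operatorname{supp}e_j|.\tag{3.5}$$

We shall smooth functions at the scale $h$ before interpolating them.

**Lemma 3.1.** *For $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ there is $\phi^h\in C^2(\bar\Omega)$, vanishing on $\Gamma$, with the following properties. Let $\Theta(x)$ be the supremum of $|D^2\phi^h|$ on $B_x=\Omega\cap B(x,h)$. Then, for $r\ge h$,*

$$\|\nabla(\phi-\phi^h)\|_{L^2(\Omega_r)}+\|\nabla(\phi-I_h\phi^h)\|_{L^2(\Omega_r)}+h\|\Theta\|_{L^2(\Omega_r)}\le Ch\|D^2\phi\|_{L^2(\Omega_{Cr})},\tag{3.6}$$

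$$\sum_{x_j\in\Omega_{4h}}\mu_j\Theta(x_j)^2+\frac1h\sum_{x_i\in\Gamma}\int_\Gamma|\nabla\phi-\nabla\phi^h(x_i)|^2e_i\le C\|D^2\phi\|^2_{L^2(\Omega_{Ch})}.\tag{3.7}$$

*Proof.* Take a smooth partition of unity $\{\chi_n\}$ on $\bar\Omega$ with $|D^m\chi_n|\le Ch^{-m}$ for $m\le2$, subordinate to discs of radius $h$ with centers in $\bar\Omega$ and bounded overlap. Let $O_n$ be the intersection of $\Omega$ with the tripled $n$th disc. It is convex, and its inradius is comparable to $h$. Its boundary contains a segment of length $h$ of each side met by the original disc. The Bramble–Hilbert lemma gives an affine function $l_n$, vanishing on these sides, such that

$$\|\phi-l_n\|_{L^2(O_n)}+h\|\nabla(\phi-l_n)\|_{L^2(O_n)}\le Ch^2\|D^2\phi\|_{L^2(O_n)}.$$

Set $\phi^h=\sum\chi_nl_n$, which vanishes on $\Gamma$. Comparing neighboring $l_n$ and using the scaled trace inequality, we obtain

$$h\Theta(x)+h^{-1}\|\nabla(\phi-\phi^h)\|_{L^2(B_x)}+h^{-1/2}\|\nabla(\phi-\phi^h)\|_{L^2(\Gamma\cap\bar B_x)}\le C\|D^2\phi\|_{L^2(\Omega\cap B(x,Ch))}.$$

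Moreover, $|\nabla(\phi^h-I_h\phi^h)|\le Ch\Theta$, by (3.3) applied to a Taylor remainder. Summation over a covering by discs, together with (3.4), proves both estimates. ∎

## 4. Discrete harmonic functions near a side

Fix a closed side $\Gamma_0$ and Cartesian coordinates $(s,t)$ with $\Omega\subset\{t>0\}$ and $\Gamma_0=\bar\Omega\cap\{t=0\}$. Let $v\in U_h$ vanish at the boundary nodes outside $\Gamma_0$, and put

$$z=S_hv,\qquad V=\sum_{x_i\in\Gamma_0}m_iv_i^2 .$$

Let $\mathcal E_r$ be the set of edges contained in $\{t\le r\}$. This section proves the following estimate.

**Theorem 4.1.** *If $\mathcal T_h$ is nonobtuse, then for every $r\ge h$,*

$$Q(r):=\sum_{E\in\mathcal E_r}c_E|E|^2\{z^2\}_E\le CrV.$$

We use barriers. Let $w$ vanish at the boundary nodes outside $\Gamma_0$, and let $\psi$ vanish on $\Gamma_0$. The symmetry of $A$ gives

$$\sum_{x_j\in\Omega}w_j(A\psi)_j-\sum_{x_j\notin\Gamma_0}\psi_j(Aw)_j=\sum_{x_i\in\Gamma_0}w_i\sum_kc_{ik}\psi_k .\tag{4.1}$$

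For $x_i\in\Gamma_0$ we also have

$$\sum_kc_{ik}t_k=-(At)_i\le m_i.\tag{4.2}$$

**Lemma 4.2.** *If all $c_E\ge0$, then for every $r>0$,*

$$\sum_Ec_E\{t\}_E(\delta_Ez)^2\le V,\qquad\sum_{E\in\mathcal E_r}c_E(\delta_Et)^2\{z^2\}_E\le2rV.$$

*Proof.* Take $w=z^2$ in (4.1). For $x_j\notin\Gamma_0$ we have $z_j(Az)_j=0$, so $-(Aw)_j=\sum_kc_{jk}(z_j-z_k)^2\ge0$. The choice $\psi=t$ gives the first inequality.

For the second, take the concave function $\psi=t-t^2/(2r)$ for $t\le r$, with $\psi=r/2$ for $t\ge r$. Put $d_j=\sum_{E\in\mathcal E_r,\,E\ni x_j}c_E(\delta_Et)^2$. At an interior node, subtracting the tangent of $\psi$ gives $(A\psi)_j\ge d_j/(2r)$. On $\Gamma_0$, (4.2) gives $\sum_kc_{ik}\psi_k\le m_i-d_i/(2r)$. Hence $\sum_jd_jz_j^2\le2rV$. ∎

To obtain Theorem 4.1 we must replace $\delta_Et$ by $|E|$, and this is where the right angle enters. Let $I_E$ be the projection of $E$ on the $s$-axis.

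**Lemma 4.3.** *Let $\mathcal T_h$ be nonobtuse.*

(a) *If $x_j\in\Omega$ and $x_k$ is a neighbor, then $|s_k-s_j|\le2\sum_lc_{jl}(t_j-t_l)_+$.*

(b) *If $x_i\in\Gamma_0$ and $x_k$ is a neighbor, then $|s_k-s_i|\le4m_i$. Moreover, $\mu_i\le16hm_i$.*

(c) *For almost every $\xi\in\mathbb R$, we have $\sum_{E\in\mathcal E_r,\ \xi\in I_E}c_E\,\delta_Es\le r+h$.*

*Proof.* The circumcenter of $T$ lies on the perpendicular bisector of $E$, at distance $c_E^T|E|$ from the midpoint. Between these two points $s$ changes by $c_E^T\delta_Et$ in absolute value. Around a node $x_j$, join successive edge midpoints and circumcenters. The total variation of $s$ on this path is $\sum_lc_{jl}|t_j-t_l|$.

At an interior node the path is closed and $(At)_j=0$. The oscillation of $s$ on the path is thus at most $\sum_lc_{jl}(t_j-t_l)_+$. The range of $s$ contains both $s_j$ and $(s_j+s_k)/2$, which proves (a).

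For $x_i\in\Gamma_0$, the path starts within distance $m_i$ of $x_i$, and the variation is at most $m_i$ by (4.2). This proves the first part of (b). The support of $e_i$ therefore lies in a rectangle of area $8m_ih$, and (3.5) gives the second part.

For (c), suppose that the line $s=\xi$ contains no node, and let $E_1,E_2,\dots$ be the edges that it crosses, from bottom to top. Consecutive edges $E_n=[x_j,x_k]$ and $E_{n+1}=[x_j,x_l]$ belong to a triangle $T$, and

$$c^T_{E_n}\delta_{E_n}s+c^T_{E_{n+1}}\delta_{E_{n+1}}s=\operatorname{sign}(s_j-\xi)\int_T\partial_se_j=\frac{t_l-t_k}2 .$$

This is the difference between the heights of the midpoints of $E_{n+1}$ and $E_n$. All terms on the left are nonnegative, and the sum telescopes. ∎

Fix $\eta\in(0,1/2]$, and call an edge *low* if $\{t\}_E<\eta|E|^2/h$. A low edge lies in $\mathcal E_h$ and satisfies $\delta_Es\ge|E|/2$. On these edges we need a pointwise bound.

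For $x_i\in\Gamma_0$ choose nonoverlapping intervals $J_i\ni s_i$ of length $m_i$, separated by the midpoints of the edges of $\Gamma_0$. Define on $\mathbb R$ the functions $v^*=\sum|v_i|\mathbf 1_{J_i}$ and

$$F(\xi)=\frac1h\sum_{E\in\mathcal E_{3h},\ \xi\in I_E}c_E\,\delta_Es\,\{|z|\}_E,\qquad G(\xi)=\frac1{h^2}\sum_{E\in\mathcal E_{3h},\ I_E\subset[\xi-3h,\xi+3h]}c_E|E|^2\{|z|\}_E .$$

The Cauchy–Schwarz inequality, Lemma 4.3(c), and (3.4) give

$$\int_{\mathbb R}(v^*)^2=V,\qquad\int_{\mathbb R}(F^2+G^2)\le\frac Ch\,Q(3h).\tag{4.3}$$

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$.

**Lemma 4.4.** *Let $\mathcal T_h$ be nonobtuse, and let $x_j\in\Omega$ be an endpoint of a low edge $E$. Then, with an absolute constant $C$,*

$$|z_j|\le C\big(\mathcal Mv^*(\xi)+\eta\,\mathcal MF(\xi)+\eta\,G(\xi)\big)\qquad\forall\xi\in I_E.$$

*Proof.* Put $\ell=|E|$, $\tau=t_j<\eta\ell^2/h$, and $W=[s_j-\ell,s_j+\ell]$, so that $\xi\in W$. We use the barrier

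$$\psi=\min\{t,\gamma\},\qquad\gamma(s,t)=\tau\Big(1-\frac{(s-s_j)^2}{\ell^2}-\frac{(t-\tau)^2}{h^2}\Big)_+^2 .$$

Since $\psi_j=\tau$ and $\psi\le\min\{t,\tau\}$, Lemma 4.3(a) gives $(A\psi)_j\ge\ell/4$.

Let $x_k$ be another interior node. If $\psi_k=t_k$, then $(A\psi)_k\ge(At)_k=0$. Otherwise $(A\psi)_k\ge(A\gamma)_k$. The function $(1-|X|^2)_+^2$ is $C^{1,1}$, and its Hessian is at most $8I$ on the unit disc and zero outside. Taylor's formula along the edges therefore gives, in both cases,

$$(A\psi)_k\ge-8\tau\sum_{E'}c_{E'}\Big(\frac{\delta_{E'}s\,|I_{E'}\cap W|}{\ell^2}+\frac{|E'|^2}{h^2}\Big).$$

Here $E'$ runs over the edges at $x_k$ that meet $\operatorname{supp}\gamma$. They belong to $\mathcal E_{3h}$ and project into $[\xi-3h,\xi+3h]$.

Take $w=(|z|-\lambda)_+$ with $\lambda=14\,\mathcal Mv^*(\xi)$. At interior nodes $(Aw)_k\le0$ by convexity. The same holds at boundary nodes outside $\Gamma_0$, where $w_k=0$. From (4.1), $w\le|z|$, and $\tau\le\eta\ell^2/h\le\eta\ell$, we obtain

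$$\frac\ell4w_j\le8\eta\int_WF+8\eta\ell\,G(\xi)+\sum_{x_i\in\Gamma_0}w_i\sum_kc_{ik}\psi_k .$$

The inner sum is at most $m_i$, and it vanishes unless $x_i$ has a neighbor with abscissa in $W$. In that case Lemma 4.3(b) places $J_i$ within distance $5m_i+2\ell$ of $\xi$. If $m_i>\ell$, this implies $|v_i|\le\lambda$, so $w_i=0$. The other nodes contribute at most $\int_{\xi-7\ell}^{\xi+7\ell}v^*\le\ell\lambda$. Finally, $\int_WF\le2\ell\,\mathcal MF(\xi)$ and $|z_j|\le w_j+\lambda$. ∎

*Proof of Theorem 4.1.* Let $E\in\mathcal E_r$ be an edge that is not low, and let $T\supset E$. By (3.2) with $w=t$, some edge $E'$ of $T$ satisfies $c_{E'}^T(\delta_{E'}t)^2\ge|T|/3$. It shares a vertex $x_j$ with $E$. Since $\{z^2\}_E\le3z_j^2+2(\delta_Ez)^2$ and $c_E^T|E|^2\le|T|$,

$$c_E^T|E|^2\{z^2\}_E\le9c_{E'}^T(\delta_{E'}t)^2\{z^2\}_{E'}+\frac{2h}\eta c_E^T\{t\}_E(\delta_Ez)^2 .$$

By Lemma 4.2, these edges contribute at most $C(r+h/\eta)V$ to $Q(r)$.

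For the low edges, the endpoints on $\Gamma$ contribute at most $16hV$, by Lemma 4.3(b). At interior endpoints we use $|E|^2\le4\,\delta_Es\,|I_E|$ and Lemma 4.4. By Lemma 4.3(c), their contribution is at most

$$Ch\int_{\mathbb R}\big(\mathcal Mv^*+\eta\mathcal MF+\eta G\big)^2\le ChV+C\eta^2Q(3h),$$

where we used the $L^2$-boundedness of $\mathcal M$ and (4.3). Thus

$$Q(r)\le C(r+h/\eta)V+C\eta^2Q(3h),$$

with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta^2\le1/2$. Taking $r=3h$ gives $Q(3h)\le ChV$, and the general case follows. ∎

## 5. Estimates for the state and adjoint equations

To treat both classes of meshes together, for $v\in U_h$ we write

$$[v]=\|v\|_\Gamma\ \text{ if }\mathcal T_h\text{ is nonobtuse},\qquad[v]=\|v\|_{L^\infty(\Gamma)}\ \text{ otherwise}.$$

Green's formula gives

$$\int_\Omega(-\Delta\phi)(S_h-S)v=a(\phi,S_hv)=a(\phi-I_h\phi^h,S_hv)\qquad\forall\phi\in H^2(\Omega)\cap H^1_0(\Omega).\tag{5.1}$$

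As in [3] and [1], this quantity measures the error of the discrete normal derivative. Weighting by the distance to the boundary was used to estimate it on quasi-uniform meshes in [6] and [14].

**Theorem 5.1.** *If $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ satisfies (2.4), then*

$$|a(\phi,S_hv)|\le CKh^\kappa[v]\qquad\forall v\in U_h.$$

*In particular, $\|(S_h-S)v\|\le Ch^{1/2}[v]$.*

*Proof.* The last assertion follows from (5.1) by duality, with $\kappa=1/2$. For the first, assign each boundary node to one side containing it. This reduces the proof to the setting of section 4, with $V\le C[v]^2$.

Put $r_n=2^nh$. Choose a piecewise linear partition of unity $\{\chi_n(t)\}_{n\ge0}$ such that $\chi_0$ is supported in $[0,4h]$ and, for $n\ge1$, $\chi_n$ is supported in $[r_n,4r_n]$ with $|\chi_n'|\le1/r_n$. Then $z=\sum z^n$, where $z^n=I_h(\chi_nz)$ is supported in $\{t\le5r_n\}\subset\Omega_{5r_n}$.

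Let $n\ge1$. An edge on which $z^n$ is not zero belongs to $\mathcal E_{5r_n}$ and has $\{t\}_E\ge r_n$. On it,

$$(\delta_Ez^n)^2\le2(\delta_Ez)^2+2r_n^{-2}(\delta_Et)^2\{z^2\}_E .$$

Lemma 4.2 gives $\|\nabla z^n\|^2\le CV/r_n$. By (3.6) and (2.4),

$$\sum_{n\ge1}|a(\phi-I_h\phi^h,z^n)|\le CKhV^{1/2}\sum_{n\ge1}r_n^{\kappa-1}\le CKh^\kappa[v].$$

For $n=0$ we avoid the gradient of $z^0$ and use instead

$$\|z^0\|^2+\sum_j\mu_j(z_j^0)^2\le Ch[v]^2 .\tag{5.2}$$

On nonobtuse meshes this follows from Theorem 4.1 and (3.5). On the others it follows from the maximum principle and (3.4). By Taylor's formula,

$$(A\phi^h)_j=\nabla\phi^h(x_j)\cdot\int_\Gamma\nu e_j+R_j,\qquad|R_j|\le\mu_j\Theta(x_j).$$

Hence

$$a(\phi-I_h\phi^h,z^0)=-\int_\Omega\Delta\phi\,z^0+\sum_iv_i\int_\Gamma(\nabla\phi-\nabla\phi^h(x_i))\cdot\nu\,e_i-\sum_jR_jz_j^0 .$$

By (3.7) and (5.2), each term is at most $Ch^{1/2}\|D^2\phi\|_{L^2(\Omega_{Ch})}[v]\le CKh^\kappa[v]$ in absolute value. ∎

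**Lemma 5.2.** *For $u\in U_h^{ad}$ we have $\|y_h(u)\|_{L^\infty(\Omega)}\le C$ and*

$$\|y_h(u)-y_u\|+\|g_h(u)-g_u\|\le C\big(h+\|(S_h-S)u\|\big)\le Ch^{1/2}.$$

*Proof.* We first check that the truncation argument of [4] needs no shape regularity. Let $\zeta_h\in Y_{h0}$ solve $a(\zeta_h,w)=\int_\Omega gw$ on $Y_{h0}$. For $\lambda\ge0$, put $w=I_h(\zeta_h-\lambda)_+$ and $\sigma(\lambda)=|\operatorname{supp}w|$. Since $c_E\ge0$, we have $a(w,w)\le a(\zeta_h,w)$, and Sobolev's inequality gives $\|w\|_{L^6}\le C\|g\|\sigma(\lambda)^{1/3}$. Therefore

$$(\lambda'-\lambda)^6\sigma(\lambda')\le C\|g\|^6\sigma(\lambda)^2\qquad\text{for }\lambda'>\lambda .$$

Stampacchia's iteration, applied to $\pm\zeta_h$, yields $\|\zeta_h\|_{L^\infty}\le C_\Omega\|g\|$.

Choose $M$ larger than $\|y_u\|_{L^\infty}$ and $\max\{|\alpha|,|\beta|\}+C_\Omega(\|f(\cdot,y_u)\|+1)$ for all $u\in U^{ad}$. Let $\tilde y_h=S_hu+\zeta_h$ be the discrete state for the nonlinearity $f_M(x,y)=f(x,\operatorname{Proj}_{[-M,M]}y)$. The function $\zeta=y_u-Su$ is bounded in $H^2\cap H_0^1$. For $d=\zeta_h-I_h\zeta^h$, monotonicity gives

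$$\|\nabla d\|^2\le a(\zeta-I_h\zeta^h,d)+\int_\Omega\big(f_M(x,S_hu+I_h\zeta^h)-f_M(x,y_u)\big)d .$$

By (3.6) and Theorem 5.1,

$$\|\tilde y_h-y_u\|\le C_M\big(h+\|(S_h-S)u\|\big)\le Ch^{1/2}.$$

For small $h$ it follows that $\|f_M(\cdot,\tilde y_h)\|\le\|f(\cdot,y_u)\|+1$. Thus $|\tilde y_h|\le M$ and $\tilde y_h=y_h(u)$.

Finally, put $d=\phi_h(u)-I_h\phi_u^h$. Then $g_h(u)-g_u=f_y(x,y_h(u))d+R$ with $\|R\|\le C(h+\|y_h(u)-y_u\|)$. Testing the adjoint equations with $d$ and using $f_y\le0$, we get $\|\nabla d\|\le C(h+\|R\|)$. ∎

## 6. Error estimates

We can now prove the upper bounds.

**Theorem 6.1.** *Assume (A). Let $\bar u$ be a local solution of (P) satisfying (2.3), and let $\bar\phi$ satisfy (2.4) with $1/2\le\kappa<1$. Given $\theta\in[\pi/2,\pi)$, there are $h_0,C>0$ with the following property. On every triangulation satisfying $(\mathrm D_\theta)$ with $h\le h_0$, problem $(\mathrm P_h)$ has a local solution with $\|\bar u_h-\bar u\|_\Gamma\le\varepsilon_0$, where $\varepsilon_0$ is given by Lemma 2.1. Every such solution satisfies*

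$$\|\bar u-\bar u_h\|_\Gamma\le Ch^{\kappa/2}.\tag{6.1}$$

*If the triangulation is nonobtuse, then*

$$\|\bar u-\bar u_h\|_\Gamma\le Ch^{\kappa}.\tag{6.2}$$

We need a comparison control that plays the role of [3, (7.9)] on an arbitrary boundary mesh.

**Lemma 6.2.** *There is $u_h\in U_h^{ad}$ such that*

$$\|\bar u-u_h\|_\Gamma\le Ch^\kappa,\qquad J'(\bar u)(u_h-\bar u)\le Ch^{2\kappa},\qquad\|(S_h-S)u_h\|\le Ch.$$

*Proof.* Write $P=\operatorname{Proj}_{[\alpha,\beta]}$, $q=\partial_\nu\bar\phi/N$, and $q_i=\partial_\nu\bar\phi^h(x_i)/N$. The last quantity is unambiguous at corners, where $\nabla\bar\phi^h=0$. Put $u_h=\sum P(q_i)e_i$. By (3.7),

$$\sum_i\int_\Gamma|q-q_i|^2e_i\le Ch^{2\kappa}.$$

The first two assertions follow from the scalar inequalities $|Pq_i-Pq|\le|q_i-q|$ and $(Pq-q)(Pq_i-Pq)\le|q_i-q|^2$.

Choose a Lipschitz vector field $X$ with $X\cdot\nu=1$ on $\Gamma$. To construct it, solve the two conditions at each corner, interpolate along the sides, and extend. Then $u_h$ is the trace of $w=I_hP(X\cdot\nabla\bar\phi^h/N)$. By (3.3), $|\nabla w|\le C(\Theta+|\nabla\bar\phi^h|)$, so (3.6) gives $\|\nabla S_hu_h\|\le\|\nabla w\|\le C$. The third assertion follows from (5.1) and (3.6) by duality. ∎

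*Proof of Theorem 6.1.* By Lemma 5.2, $|J_h-J|\le Ch^{1/2}$ on $U_h^{ad}$. Minimize $J_h$ over the elements of $U_h^{ad}$ within distance $\varepsilon_0$ of $\bar u$. Comparison with $u_h$ and Lemma 2.1 show that, for small $h$, the minimizer lies in the open ball. It is thus a local solution.

Now let $\bar u_h$ be any local solution in the ball. Put $\rho=\|\bar u_h-\bar u\|_\Gamma$ and $v=\bar u_h-u_h$, so that $\|v\|_\Gamma\le\rho+Ch^\kappa$ and $J_h'(\bar u_h)v\le0$. By Lemmas 2.1 and 6.2 and (2.2),

$$\delta_0\rho^2\le J'(\bar u_h)v+J'(\bar u_h)(u_h-\bar u)\le|R|+Ch^\kappa\rho+Ch^{2\kappa},\tag{6.3}$$

where $R=(J_h'(\bar u_h)-J'(\bar u_h))v$. From (2.1) and (3.1),

$$R=\int_\Omega(g_h(\bar u_h)-g_{\bar u_h})S_hv+\int_\Omega(g_{\bar u_h}-\bar g)(S_h-S)v+\int_\Omega\bar g\,(S_h-S)v .$$

We have $\|(S_h-S)\bar u_h\|\le C(h+h^{1/2}[v])$. Theorem 5.1 and Lemma 5.2 therefore give

$$|R|\le C\big(h+h^{1/2}[v]\big)\big(\|v\|_\Gamma+h^{1/2}[v]\big)+C\rho h^{1/2}[v]+Ch^\kappa[v].$$

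Since $[v]\le C$, we obtain $|R|\le C(h^{1/2}\rho+h^\kappa)$, and (6.3) yields (6.1). On a nonobtuse mesh $[v]\le\rho+Ch^\kappa$, so

$$|R|\le Ch^{1/2}\rho^2+Ch^\kappa\rho+Ch^{2\kappa}.$$

For small $h$ the first term is absorbed in (6.3), and (6.2) follows. ∎

## 7. Lower bounds

From now on $\Omega=(0,1)^2$, with coordinates $(s,t)$, and $\Gamma_0$ is the bottom side. We take $f=0$ and $[\alpha,\beta]=[-1,1]$. Our problems are strictly convex and quadratic, so their solutions are unique and satisfy (2.3).

**Theorem 7.1.** *Let $1/2<\kappa<1$ and $L(x,y)=\frac12(y-y_d)^2$ with $y_d=1+t^{\kappa-1}$, and let $N$ be sufficiently large. Then $\bar\phi$ satisfies (2.4), and there is $c>0$ such that the following holds for all large $n$.*

(i) *There is a mesh of right isosceles triangles with legs $1/n$ on which $\|\bar u-\bar u_h\|_\Gamma\ge ch^\kappa$.*

(ii) *For every $\delta\in(0,1)$ there is a mesh satisfying $(\mathrm D_{\pi/2+\delta})$, with all diameters in $[1/n,\sqrt2/n]$, on which*

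$$\|\bar u-\bar u_h\|_\Gamma\ge ch^{\kappa/2},\qquad\|\bar u-\bar u_h\|_{L^\infty(\Gamma)}\ge\tfrac12 .$$

*The constant $c$ does not depend on $\delta$.*

*Proof.* We have $|\bar g|\le3t^{\kappa-1}$. Extend $\bar\phi$ to a periodic function by odd reflections. It is bounded in $W^{2,p}$ for some $p>2$, independently of $N$. We may therefore fix $N\ge1$ so large that the continuous function $\bar u$ satisfies $|\bar u|\le1/2$.

Let $d$ be the distance of $t$, or of $s$, to $\mathbb Z$. The weights $(r+d)^{-\kappa}$, $0<r\le1$, belong to the Muckenhoupt class $A_2$ uniformly in $r$. Calderón–Zygmund operators are bounded on $L^2$ with such weights [5], so

$$\int_\Omega|D^2\bar\phi|^2(r+d)^{-\kappa}\le C\int_\Omega t^{2\kappa-2}(r+d)^{-\kappa}\le Cr^{\kappa-1}.$$

Restricting the left side to $\{d\le r\}$ proves (2.4). Put $H=1/n$.

(i) Divide $\Omega$ into squares of side $H$. In the first mesh, cut each square by the diagonal issuing from its lower vertex with even column index. In the second, use the other diagonal. Both meshes give the five point stencil. With $\lambda=3-2\sqrt2$, the values $(-1)^i\lambda^j$ at $(iH,jH)$ thus define discrete harmonic functions $z^1,z^2$ on the two meshes. They have a common trace $v$, and $\|z^m\|_{L^1(\Omega)}\le CH$.

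On each square of the $j$th row, $z^1-z^2$ is a pyramid of height $(1-\lambda)\lambda^j$. Hence

$$\int_\Omega t^{\kappa-1}(z^1-z^2)\ge\tfrac13(1-\lambda)H^\kappa .$$

By (6.2), an inverse inequality on these uniform meshes, and $\kappa>1/2$, the two discrete solutions $\bar u_h^m$ converge uniformly to $\bar u$. The bounds are therefore inactive for large $n$. Since the discrete states are bounded by $1$, (3.1) gives

$$N\int_\Gamma\bar u_h^mv=\int_\Omega t^{\kappa-1}z^m+O(H),\qquad m=1,2.$$

Subtracting, we find $\|\bar u_h^1-\bar u_h^2\|_\Gamma\ge cH^\kappa$. One of the two meshes satisfies (i).

(ii) Divide $\Omega$ into rectangles of height $H$ and width $k\le\delta H$, and cut those above the bottom row by a diagonal. Put $\varepsilon=kH^\kappa/(12N)$. In each bottom rectangle, insert the midpoint $x_i$ of the base and the points $x_i^\pm=x_i\pm(\varepsilon,0)$. Join the upper left corner to $x_i^-$ and $x_i$, and the upper right corner to $x_i$ and $x_i^+$.

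The only obtuse angles are at $x_i^\pm$. They equal $\pi/2+\arctan((k/2-\varepsilon)/H)<\pi/2+\delta$. The edge opposite such an angle has $\pi/2-\arctan(k/(2H))$ as its other opposite angle. The sum is less than $\pi$, so $(\mathrm D_{\pi/2+\delta})$ holds.

We have $m_i=\varepsilon$, while $x_i$ is a vertex of a triangle of area $kH/2$. The maximum principle gives $y_h(\bar u_h)\le1$ and $S_h(e_i|_\Gamma)\ge e_i\ge0$. Thus

$$J_h'(\bar u_h)e_i\le N\varepsilon-\int_\Omega t^{\kappa-1}e_i\le\frac{kH^\kappa}{12}-\frac{kH^\kappa}6<0 .$$

It follows that $\bar u_h(x_i)=1$. Since $\bar u_h(x_i^\pm)\ge-1$, we have $\bar u_h-\bar u\ge1/4$ within distance $\varepsilon/8$ of $x_i$. Summing over the $1/k$ midpoints gives $\|\bar u-\bar u_h\|_\Gamma^2\ge\varepsilon/(64k)=H^\kappa/(768N)$. ∎

*Remark 7.2.* Here $y_d\in L^p(\Omega)$ and $\bar\phi\in W^{2,p}(\Omega)$ whenever $1-1/p<\kappa$. So the exponents $1-1/p$ and $(1-1/p)/2$ cannot be increased for any $p\in[2,\infty)$. The proof of (ii) also applies to the constant target $y_d=2$ and gives the lower bound $ch^{1/2}$.

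## 8. Convergence to a wrong limit

We finally drop the sign condition. Put $\Omega^+=(0,1)\times(1/2,1)$, let $N>0$ be arbitrary, and take

$$L(x,y)=\tfrac12\mathbf 1_{\Omega^+}(x)(y-y_d(x))^2,\qquad y_d=\sin(\pi s)\sinh(\pi(1-t)).$$

The target is harmonic, so $J'(0)(y_d|_\Gamma)=-\int_{\Omega^+}y_d^2<0$. Hence $\bar u\ne0$ and $J(\bar u)>0$.

**Theorem 8.1.** *There are $\theta<\pi$, triangulations of the square satisfying $(\mathrm M_\theta)$ with $h\to0$, and $v_h\in U_h$ such that*

$$\|v_h\|_{L^\infty(\Gamma)}\to0,\qquad S_hv_h\to y_d\ \text{ in }L^2(\Omega^+).\tag{8.1}$$

*Consequently $J_h(\bar u_h)\to0$ and $\bar u_h\to0\ne\bar u$ in $L^2(\Gamma)$. Moreover, no estimate $\|S_hv\|_{L^\infty(\Omega)}\le C\|v\|_{L^\infty(\Gamma)}$ holds uniformly under $(\mathrm M_\theta)$.*

We shall insert thinner and thinner layers along $\Gamma_0$. Each layer halves the boundary values and hardly changes the function above it. The equation that this operation preserves involves the form

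$$b(z,w)=a(z,w)+\int_{\Gamma_0}z\,\partial_tw\,ds .$$

Call $z\in Y_h$ *balanced* if it vanishes on $\Gamma\setminus\Gamma_0$ and $b(z,w)=0$ for all $w\in Y_{h0}$. At the end we turn a balanced function into a discrete harmonic one.

Consider first a row of triangles with nodes $P_n=(nk,0)$ and $M_n=(nk,H_n)$, consisting of $P_nP_{n+1}M_{n+1}$ and $P_nM_{n+1}M_n$. If a finite element function $w$ vanishes on $\{t=0\}$ and $p_n=w(M_n)/H_n$, then

$$b(e_{P_n},w)=K_n(p_{n+1}-p_n),\qquad K_n=\frac{k^2+H_{n+1}(H_{n+1}-H_n)}{2k}.\tag{8.2}$$

Indeed, the left side depends only on $p_n$ and $p_{n+1}$, and it vanishes for $w=t$. For $w=H_ne_{M_n}$, the triangle $P_{n-1}P_nM_n$ contributes $-k/2$ and its base contributes $k/2$. The triangle $P_nM_{n+1}M_n$ contributes $-H_n/2$ times the cotangent of its angle at $M_{n+1}$, which gives $-K_n$.

The *reference layer* is $1$-periodic in $s$. Let $1/k\ge4$ be an even integer, and take $H_n=1$ for even $n$ and $H_n=2$ for odd $n$. Add the nodes

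$$R_n=(nk,Y_n),\qquad Y_n=Y(nk),\qquad Y(s)=3+\operatorname{dist}(s,\mathbb Z),$$

and the triangles $M_nM_{n+1}R_n$ and $M_{n+1}R_{n+1}R_n$. We call the graph of $Y$ the *roof*. In the next lemma, functions are periodic, and forms and sums refer to one period.

**Lemma 8.2.** *For sufficiently small $k$ there is a finite element function $\zeta$ on the reference layer such that*

$$\zeta(R_n)=1,\qquad|\zeta(P_n)|\le\tfrac12,\qquad b(\zeta,e_{M_n})=0\qquad\forall n,$$

*and the numbers $q_n=b(\zeta,e_{R_n})$ satisfy $\sum q_n=0$ and $\sum Y_nq_n=1$.*

*Proof.* Let $w$ equal $0$ at the $P_n$ and $1$ at the $R_n$, and let it be discrete harmonic at the $M_n$. Every triangle has a vertical side, on which $t/Y(s)$ is linear in $t$. At the third vertex, at distance $k$ from that vertical line, $t/Y(s)$ differs from this linear function by $O(k)$. The interpolant of $t/Y(s)$ thus has a bounded gradient, and $\Phi=a(w,w)$ is bounded independently of $k$.

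The triangles $P_nM_{n+1}M_n$ and $M_nM_{n+1}R_n$ have area at least $k/2$, so $|\nabla w|\le Ck^{-1/2}$ on both. The values of $\partial_tw$ on them are

$$p_n=\frac{w(M_n)}{H_n},\qquad p_n'=\frac{1-w(M_n)}{Y_n-H_n}.$$

Their common edge has direction $(k,\pm1)$, so continuity gives $|p_n-p_n'|\le Ck^{1/2}$. Since $1/Y_n$ is a convex combination of $p_n$ and $p_n'$, we have $|p_n-1/Y_n|\le Ck^{1/2}$.

Now $1/Y_n$ takes the values $1/3$ and $2/7$, and $|K_n|\ge1/(4k)$. By (8.2), for small $k$,

$$\Sigma:=\sum_n|b(e_{P_n},w)|\ge\frac1{4k}\Big(\frac1{21}-Ck^{1/2}\Big)\ge2\Phi .$$

Set $\zeta(R_n)=1$ and $\zeta(P_n)=-(\Phi/\Sigma)\operatorname{sign}b(e_{P_n},w)$. Determine the values at the $M_n$ from the positive definite system $b(\zeta,e_{M_n})=0$. Then

$$\sum q_n=b(\zeta,w)=\Phi+\sum\zeta(P_n)b(e_{P_n},w)=0,$$

$$\sum Y_nq_n=b(\zeta,t)=\int_0^1\zeta(s,Y(s))\,ds=1 .\qquad∎$$

Fix this $k$, and fix $\theta\in(7\pi/8,\pi)$ larger than all angles of the reference layer. A *base triangle* is one with an edge on $\Gamma_0$. Call a triangulation of $\Omega$ *admissible* if

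- all its angles are less than $\theta$;
- its nodes on $\Gamma_0$ have rational abscissas;
- the two other edges of each base triangle make angles less than $\pi/8$ with the vertical.

**Lemma 8.3.** *Let $z$ be balanced on an admissible mesh $\mathcal T$ of size $h$. Along a sequence $\varepsilon\to0$ there are admissible meshes $\mathcal T_\varepsilon$ of size at most $h+O(\varepsilon)$, and balanced functions $z_\varepsilon$ on them, such that*

$$\|z_\varepsilon\|_{L^\infty(\Gamma)}\le\tfrac12\|z\|_{L^\infty(\Gamma)},\qquad z_\varepsilon\to z\ \text{ in }L^2(\Omega).$$

*Proof.* Constants may depend on $\mathcal T$, $z$, and $k$, but not on $\varepsilon$. We write $Y_0(\mathcal T)$ and $Y_0(\mathcal T_\varepsilon)$ for the finite element spaces with zero trace.

*Step 1: the mesh.* Take $\varepsilon$ such that the abscissas of all nodes on $\Gamma_0$ lie in $\varepsilon\mathbb Z$. Fill $\Lambda=\{0\le s\le1,\ 0\le t\le\varepsilon Y(s/\varepsilon)\}$ with the reference layer scaled by $\varepsilon$. Move the old nodes of $\Gamma_0$ vertically to the roof. Replace each old base triangle by the *fan* joining its apex to the roof edges above its base.

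The other old triangles are perturbed by $O(\varepsilon)$. The roof edges have slopes $\pm1$, and for small $\varepsilon$ the long edges of the fans are within $\pi/8$ of the vertical. So the fan triangles are correctly oriented, have angles less than $7\pi/8$, and have areas comparable to $\varepsilon$. The resulting mesh $\mathcal T_\varepsilon$ is admissible. It has $O(1/\varepsilon)$ nodes in $\Lambda$, and scaling on each period gives

$$\sum_{x_j\in\Lambda}w_j^2\le C\|\nabla w\|^2,\qquad\varepsilon\sum_{x_j\in\Lambda}|w_j|\le C\varepsilon^{1/2}\|\nabla w\|\qquad\forall w\in Y_0(\mathcal T_\varepsilon).\tag{8.3}$$

*Step 2: the function.* Put $Z(s)=z(s,0)$. Define $z'$ on $\mathcal T_\varepsilon$ by $z'(x_j)=Z(s_j)\zeta(x_j/\varepsilon)$ at the nodes of $\Lambda$, and by $z'=z$ at the other nodes. It vanishes on $\Gamma\setminus\Gamma_0$ and satisfies the required bound on $\Gamma_0$.

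On the roof, the nodal values of $z'$ and $z$ differ by $O(\varepsilon)$, and all edges have length at least $c\varepsilon$. By the angle condition, $\nabla z'$ is bounded outside $\Lambda$. Also, $z'$ is bounded and tends to $z$ locally uniformly in $\Omega$. Therefore $z'\to z$ in $L^2(\Omega)$, and $\mathbf 1_{\Omega\setminus\Lambda}\nabla z'\rightharpoonup\nabla z$ weakly in $L^2$.

Define $d_\varepsilon\in Y_0(\mathcal T_\varepsilon)$ by $a(d_\varepsilon,w)=-b(z',w)$ for all $w\in Y_0(\mathcal T_\varepsilon)$. Then $z_\varepsilon=z'+d_\varepsilon$ is balanced. It remains to show that $d_\varepsilon\to0$ in $L^2(\Omega)$.

*Step 3: an energy bound.* The form $b$ is invariant under dilations, and $Z$ varies by $O(\varepsilon)$ on a period. By Lemma 8.2 and (8.3), for $w\in Y_0(\mathcal T_\varepsilon)$,

$$b(z',w)=\int_{\Omega\setminus\Lambda}\nabla z'\cdot\nabla w+\sum_nZ(\varepsilon nk)\,q_n\,w(\varepsilon R_n)+O(\varepsilon^{1/2})\|\nabla w\|,\tag{8.4}$$

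where the sum runs along the whole roof. Freeze $Z$ on each period, at the cost of another error of the same size, and use $\sum q_n=0$ there. The resulting sum is bounded by

$$C\sum_n|w(\varepsilon R_{n+1})-w(\varepsilon R_n)|\le C\int_{\Omega\setminus\Lambda}|\nabla w|,$$

because each roof edge has length $O(\varepsilon)$ and belongs to a fan triangle of area at least $c\varepsilon$. Hence $\|\nabla d_\varepsilon\|\le C$.

*Step 4: the limit.* Let $d$ be a weak limit of a subsequence of $d_\varepsilon$ in $H_0^1(\Omega)$. It is affine on each triangle of $\mathcal T$ that is not a base triangle.

Consider a base triangle with apex $x_l$. The values $d_\varepsilon(x_l)$ are bounded, since the area of the fan is bounded below. The function $d_\varepsilon-d_\varepsilon(x_l)t/t_l$ vanishes at the apex. By (8.3), the sum of the squares of its values on the roof is bounded. Its $L^2$ norm on the fan is therefore $O(\varepsilon^{1/2})$. So $d$ is affine on base triangles too, and $d\in Y_0(\mathcal T)$.

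Take $w\in Y_0(\mathcal T)$, and let $w_\varepsilon$ be its interpolant on $\mathcal T_\varepsilon$. By (3.3), $\nabla w_\varepsilon$ is bounded. It converges on the perturbed old triangles, and $w_\varepsilon=w$ on all but boundedly many fan triangles. Hence $w_\varepsilon\to w$ in $H^1(\Omega)$.

At all but boundedly many roof nodes, $w_\varepsilon(\varepsilon R_n)=\varepsilon Y_n\,\partial_tw(\varepsilon nk,0)$. At the exceptional ones the value is $O(\varepsilon)$. Since $\sum Y_nq_n=1$ on a period, the sum in (8.4) for $w_\varepsilon$ tends to $\int_{\Gamma_0}Z\,\partial_tw$. Consequently

$$a(d,w)=\lim a(d_\varepsilon,w_\varepsilon)=-\lim b(z',w_\varepsilon)=-b(z,w)=0 .$$

Thus $d=0$, and compactness gives $d_\varepsilon\to0$ in $L^2(\Omega)$. ∎

*Proof of Theorem 8.1.* For an integer $m\ge8$ put $H=1/m$. Divide $\Omega$ into rectangles of width $H/3$ and height $H$, cut by their rising diagonals. This mesh is admissible. The function $z^*=S_h(I_hy_d|_\Gamma)$ vanishes on $\Gamma\setminus\Gamma_0$, and $\|z^*-y_d\|=O(H)$ by Céa's lemma.

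For $w\in Y_{h0}$, the quantity $b(z^*,w)=\int_{\Gamma_0}z^*\partial_tw$ is a linear form in $p_1,\dots,p_{3m-1}$, in the notation of (8.2). Here $p_{3m}=0$ and $K_n=H/6$. The forms $b(e_{P_n},w)$, $1\le n\le3m-1$, are thus a basis of all such linear forms. By changing $z^*$ only at the nodes $P_1,\dots,P_{3m-1}$, we obtain a balanced function.

Apply Lemma 8.3 finitely many times, each time with $\varepsilon$ small enough. We reach an admissible mesh of size at most $2H$ and a balanced function $z$ with

$$\|z\|_{L^\infty(\Gamma)}\le H,\qquad\|z-z^*\|_{L^2(\Omega^+)}\le H .$$

Finally, bisect each base triangle through the midpoint of its base $[x_i,x_{i+1}]$. This preserves $(\mathrm M_\theta)$ and does not change the space $Y_{h0}$. Let $\tilde z$ equal $z$ at the existing nodes and $-(z_i+z_{i+1})/2$ at each new midpoint. Then $\tilde z$ has mean zero on each old base, and $\tilde z-z$ vanishes on all other old edges. For $w\in Y_{h0}$, integration by parts on the old base triangles gives

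$$a(\tilde z,w)=a(z,w)-\int_{\Gamma_0}(\tilde z-z)\,\partial_tw=b(z,w)=0 .$$

So $\tilde z=S_hv_h$ for $v_h=\tilde z|_\Gamma$. We have $\|v_h\|_{L^\infty(\Gamma)}\le H$ and $\tilde z=z$ on $\Omega^+$. Letting $m\to\infty$ proves (8.1). Since $v_h\in U_h^{ad}$,

$$\frac N2\|\bar u_h\|_\Gamma^2\le J_h(\bar u_h)\le J_h(v_h)\to0 .$$

The last assertion of the theorem is immediate from (8.1). ∎

*Remark 8.4.* This construction uses an angle $\theta$ close to $\pi$, triangles of very different diameters, and an observation region away from $\Gamma_0$. We do not know whether convergence can fail under $(\mathrm M_\theta)$ for $\theta$ close to $\pi/2$, or for quadratic tracking on all of $\Omega$.
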